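# An Entropy for Every Convex Set: Optimal Rates for Stochastic Mirror Descent under Constrained Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under constrained interpolation, all sampled losses share a minimizer on the feasible set, although their gradients there need not vanish or agree. We ask whether this gives stochastic mirror descent (SMD) a fast rate in function value. For projected SGD it does not: on a triangle, every stepsize rule has error $\Omega(1/\sqrt T)$. We identify the property of the negative entropy that prevents this failure on the simplex. We then prove that every compact convex set, in every norm, has a mirror map with this property, and we bound its range optimally. With this map, constant stepsize SMD converges at rate $(LR^2+GR\sqrt k)/T$. Here $L$ is the smoothness constant, $R$ is the size of the set, and the gradients at the solution have norm at most $G$ and lie in a known $k$-dimensional subspace. The ambient dimension does not appear. An accelerated minibatch variant attains the same accuracy in $O(\sqrt T)$ rounds. Both results extend beyond exact interpolation, and we determine the Euclidean minimax rate at every noise level up to universal constants.

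## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X} f(x)=\mathbb E[f_\xi(x)],\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex, and $f$ is convex with minimizer $x_*$. Independent samples of $\xi$ are available, and $\mathbb E\nabla f_\xi=\nabla f$.

D'Orazio, Loizou, Laradji and Mitliagkas (2021) measure the noise in (1) by the *constrained optimal objective difference*
$$\sigma_{\mathcal X}^2=f(x_*)-\mathbb E[f_\xi^*(\mathcal X)],\qquad f_\xi^*(\mathcal X)=\min_{x\in\mathcal X}f_\xi(x).$$
They call the case $\sigma_{\mathcal X}^2=0$ *constrained interpolation*. Unlike ordinary interpolation, it allows the stochastic gradient to have large variance at $x_*$.

Their Theorem 3 concerns SMD with mirror map $\psi$ and stepsize $\eta\le1/L$, on losses that are $L$-smooth relative to $\psi$. In terms of Bregman divergences, it states that
$$\mathbb E\Big[\frac1T\sum_{t=1}^T B_f(x_*;x_t)\Big]\le\frac{B_\psi(x_*;x_1)}{\eta T}+\sigma_{\mathcal X}^2 .\tag{2}$$
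The left side ignores the linear part of $f$, and it is identically zero when $f$ is linear. Their exact convergence results for $f(x)-f(x_*)$ use interpolation on all of $\mathbb R^d$. This leaves a natural question.

> *Does constrained interpolation give SMD a fast rate in function value, and which mirror map is needed?*

### 1.1 Main Contributions

- **Projection does not suffice.** For any well-conditioned mirror map chosen before the constraint set, SMD has error $\Omega(1/\sqrt T)$ on some interpolating problem in the plane. This holds for every stepsize rule (Theorem 3).

- **An entropy for every convex set.** We call a function an entropy if it is at least as convex as $\ell\log\ell$ for the slack $\ell$ of every supporting hyperplane. Our main result constructs one for every set and norm. Its range is $O(R\sqrt d)$, or $O(R\sqrt k)$ if only a $k$-dimensional space of normals matters. This order is optimal (Theorem 1).

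- **Fast rates in function value.** Let $\Theta\asymp LR^2+GR\sqrt k$. With this fixed mirror map, SMD has error $O(\Theta/T+\sqrt{\Theta\sigma_{\mathcal X}^2/T})$ (Theorem 2). With $T$ minibatches of size $b$, an accelerated variant has error
$$O\Big(\frac{LR^2}{T^2}+\frac{\Theta}{bT}+\sqrt{\frac{\Theta\sigma_{\mathcal X}^2}{bT}}\Big)\qquad\text{(Theorem 4).}$$

- **The minimax rate.** In Euclidean geometry we give matching upper and lower bounds in $L,G,R,k,\sigma_{\mathcal X}^2$ and the sample size, with no logarithmic gaps (Theorem 5).

## 2 Related Work

**Optimistic rates.** Srebro et al. (2010) obtain fast rates for smooth losses that are non-negative on the whole space. Woodworth and Srebro (2021) give the optimal minibatch version, which corresponds to $G=0$ in Theorem 4. Analyses based on gradient variance (Lan, 2012; Ilandarideva et al., 2023) allow constraints. However, they retain a $GR/\sqrt T$ term under constrained interpolation.

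**Small-loss regret.** Abernethy et al. (2019) prove small-loss bounds on general Euclidean domains for losses with rank-one Hessians. Sakaue (2026b) obtains minimax small-loss regret for convex Lipschitz losses. In the realizable case it has order $\sqrt d$ on the Euclidean ball. The same order is optimal in online inverse optimization (Sakaue, 2026a; Gupta et al., 2026). These results already give a Euclidean $\sqrt d/T$ rate under constrained interpolation, and we do not claim that rate as new. Section 6.3 explains what our bounds add.

**Universal regularizers.** The closest notion to our entropies is the shifted-loss stability of Mayo (2026), who constructs such regularizers for linear losses on $\ell_p$ balls. Every convex body has a self-concordant barrier (Nesterov and Nemirovski, 1994; Bubeck and Eldan, 2015), but barriers are unbounded.

Our construction follows Bubeck and Eldan in conjugating a log-Laplace transform. We replace their uniform measure by the integrand of the Wills functional (Wills, 1973; Hadwiger, 1975), which Mourtada (2023) connected to sequential prediction. Enlarging a body at dyadic scales is an idea from contextual search (Liu et al., 2021).

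## 3 Background

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. The Bregman divergence is
$$B_\psi(u;x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle .$$
A function $F$ is $L$-smooth if $B_F(u;x)\le\frac L2\|u-x\|^2$.

As usual, the size of $\mathcal X$ is measured by a lower semicontinuous, 1-strongly convex function $h:\mathcal X\to[0,R^2]$. Strong convexity means that, for $s\in[0,1]$,
$$h(sx+(1-s)u)\le sh(x)+(1-s)h(u)-\tfrac{s(1-s)}2\|x-u\|^2.\tag{3}$$

The *slack* of a vector $a$ is the non-negative affine function
$$\ell_a(x)=\langle a,x\rangle-\min_{u\in\mathcal X}\langle a,u\rangle,\qquad x\in\mathcal X.$$

### 3.1 Mirror descent

SMD performs the update
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta_t\langle\nabla f_{\xi_t}(x_t),x\rangle+B_\psi(x;x_t),$$
and we write $\bar x_T=\frac1T\sum_{t\le T}x_t$. We use the standard one-step inequality (see D'Orazio et al., 2021, Lemma 1).

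**Lemma 1.** *Let $x^+$ minimize $\eta\langle g,\cdot\rangle+B_\psi(\cdot\,;x)$ over $\mathcal X$, where $\psi$ is convex and is differentiable at $x$ and $x^+$. Then, for $u\in\mathcal X$,*
$$\eta\langle g,x^+-u\rangle\le B_\psi(u;x)-B_\psi(u;x^+)-B_\psi(x^+;x).$$

### 3.2 Constrained interpolation and multipliers

Let $x_\xi$ minimize $f_\xi$ over $\mathcal X$. We call $\nu_\xi=\nabla f_\xi(x_\xi)$ the *multiplier* of $f_\xi$. Under constrained interpolation it equals $\nabla f_\xi(x_*)$, and under ordinary interpolation it is zero. Fix $L,G>0$ and a subspace $\mathcal N$ of dimension $k\ge1$.

**Assumption 1.** Almost surely, $f_\xi$ is convex and $L$-smooth on $\mathbb R^d$, and $\nu_\xi\in\mathcal N$ with $\|\nu_\xi\|_*\le G$.

One may always take $\mathcal N=\mathbb R^d$. A smaller subspace is available when there are few constraints. For example, suppose the losses interpolate on a polyhedron defined by $k$ inequalities. Let $\mathcal X$ be its intersection with a ball containing the solution. Then the $k$ constraint normals span a valid $\mathcal N$, however large $d$ is.

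Our constant stepsize result also allows non-convex components.

**Assumption 1′.** $\mathcal N=\mathbb R^d$. Almost surely, $f_\xi$ is $L$-smooth on $\mathcal X$ and satisfies $\|\nabla f_\xi\|_*\le G/2$ there.

With constraints, the gap $f_\xi(x)-f_\xi^*(\mathcal X)$ no longer bounds the squared gradient norm. The following lemma replaces that bound. All omitted proofs are in the appendix.

**Lemma 2.** *Under Assumption 1 or 1′, for every $x\in\mathcal X$ there is $\nu\in\mathcal N$ with $\|\nu\|_*\le G$ and*
$$\ell_\nu(x)+\frac{\|\nabla f_\xi(x)-\nu\|_*^2}{2L}\le f_\xi(x)-f_\xi^*(\mathcal X).$$
*Under Assumption 1, one can take $\nu=\nu_\xi$ for every $x$.*

## 4 Entropies for mirror descent

### 4.1 Definition and existence

**Definition 1.** A lower semicontinuous function $\varphi:\mathcal X\to[0,H]$ is an *entropy of range $H$* if $\varphi-\ell_a\log\ell_a$ is convex on $\mathcal X$ for every $a\in\mathcal N$ with $\|a\|_*\le1$.

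We use the convention $0\log 0=0$. Taking $a=0$ shows that entropies are convex.

The model case is the simplex with the $\ell_1$ norm and $h(x)=\log d+\sum_ix_i\log x_i$. There $\ell_a(x)=\sum_ic_ix_i$ with $c_i\in[0,2]$. By Cauchy–Schwarz,
$$\frac{\langle c,v\rangle^2}{\ell_a(x)}\le2\sum_i\frac{v_i^2}{x_i}.$$
Hence $2h$ is an entropy of range $2\log d$.

On a general set, one bounded function must handle infinitely many slacks at once.

**Theorem 1.** *There is a universal constant $C$ such that every $\mathcal X$, norm, $h$ and $\mathcal N$ as above admit an entropy of range*
$$H\le CR\sqrt k .$$
*Conversely, on the Euclidean cube $[-R/\sqrt k,R/\sqrt k]^k$ with $\mathcal N=\mathbb R^k$, every entropy has range at least $R\sqrt k\log2$.*

The proof builds, for each scale $r$, a bounded function that is as convex as $-\log(\ell_a+r)$ for all $a$, up to a constant factor. Summing over dyadic scales with weight $r$ gives curvature $1/\ell_a$. The function $h$ handles slacks larger than $R/\sqrt k$, and a volume estimate controls the cost of the smaller scales.

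### 4.2 Self-bounding property of entropies

Given any entropy $\varphi$ of range $H$, define
$$\psi=Lh+G\varphi,\qquad\Theta=LR^2+GH.\tag{4}$$
We make the usual assumption that mirror steps are well defined.

**Assumption 2.** Both $h$ and $\varphi$ are differentiable, as functions on $\mathcal X$, at every minimizer of a linear function plus a positive combination of $h$ and $\varphi$.

The entropy of Theorem 1 satisfies this whenever $h$ is differentiable on $\mathcal X$. It also does so when $h$ is differentiable on the relative interior and infinitely steep at the boundary (Appendix A.4).

**Lemma 3.** *Let $h$ and $\varphi$ be differentiable at $x$, and let $\nu\in\mathcal N$ with $\|\nu\|_*\le G$. For all $g$, all $\eta>0$ and all $u\in\mathcal X$,*
$$\eta\langle g,x-u\rangle-B_\psi(u;x)\le\eta^2\Big(\ell_\nu(x)+\frac{\|g-\nu\|_*^2}{2L}\Big).$$

## 5 Convergence with constant stepsize

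### 5.1 Function values

**Theorem 2.** *Let Assumption 1 or 1′ hold, together with Assumption 2. Then SMD with mirror map (4), $x_1=\arg\min_{\mathcal X}\psi$ and constant stepsize $\eta\le1/2$ satisfies*
$$\mathbb E[f(\bar x_T)-f(x_*)]\le\frac{2\Theta}{\eta T}+2\eta\sigma_{\mathcal X}^2 .$$
*If $\sigma_{\mathcal X}^2\le\delta$ and $\eta=\min\{1/2,\sqrt{\Theta/(T\delta)}\}$, the bound is at most $4\Theta/T+4\sqrt{\Theta\delta/T}$.*

Unlike (2), this controls the function value, and its neighborhood shrinks with the stepsize.

On the simplex, the method is exponentiated gradient with stepsize $\eta/(L+2G)$. Under constrained interpolation, $\eta=1/2$ gives error at most $4(L+2G)\log(d)/T$, even if $x_*$ is on the boundary. For linear losses this recovers the classical small-loss rate of exponential weights.

### 5.2 An example where projection fails

Theorem 2 cannot be obtained by tuning the stepsize of projected SGD.

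**Theorem 3.** *Let $\psi$ be any twice differentiable function on $\mathbb R^2$ with $I\preceq\nabla^2\psi\preceq\kappa I$, and let $T\ge1$. There exist a triangle $\mathcal X$, two linear losses with unit gradients and $\sigma_{\mathcal X}^2=0$, and a starting point with $|x_1-x_*|=1$, such that SMD satisfies*
$$f(x_t)-f(x_*)\ge\frac1{6\kappa^{3/2}\sqrt T}\qquad\text{for all }t\le T.$$
*This holds for every sequence of samples and positive stepsizes.*

Projected SGD is the case $\kappa=1$. The bound holds on every sample path, so it covers Polyak stepsizes and line searches. Since $f$ is linear, it also covers all averages of the iterates. On the same triangles, Theorems 1 and 2 give error $O(1/T)$ for fixed $\kappa$.

## 6 Convergence with minibatches and optimality

### 6.1 Acceleration

The entropy does not depend on the data, so it can be used inside the accelerated method of Lan (2012). Given a batch size $b$, a horizon $T$ and $\eta>0$, set
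$$\gamma=\frac{\eta b}T,\qquad\alpha_t=\gamma t,\qquad A_t=\frac{\gamma t(t+1)}2,\qquad\tilde\psi=\psi+4\gamma Lh.$$
Start from $x_0=z_1=\arg\min_{\mathcal X}\tilde\psi$, and iterate
$$\begin{aligned}
y_t&=\frac{A_{t-1}x_{t-1}+\alpha_tz_t}{A_t},&
g_t&=\frac1b\sum_{i=1}^b\nabla f_{\xi_{t,i}}(y_t),\\
z_{t+1}&=\arg\min_{z\in\mathcal X}\ \alpha_t\langle g_t,z\rangle+B_{\tilde\psi}(z;z_t),\qquad&
x_t&=\frac{A_{t-1}x_{t-1}+\alpha_tz_{t+1}}{A_t}.
\end{aligned}\tag{5}$$

**Theorem 4.** *Under Assumptions 1 and 2, method (5) with $\eta\le1/40$ satisfies*
$$\mathbb E[f(x_T)-f(x_*)]\le\frac{16LR^2}{T^2}+\frac{4\Theta}{\eta bT}+40\eta\sigma_{\mathcal X}^2.$$
*If $\sigma_{\mathcal X}^2\le\delta$ and $\eta=\min\{1/40,\sqrt{\Theta/(10bT\delta)}\}$, the bound is at most*
$$\frac{16LR^2}{T^2}+\frac{160\,\Theta}{bT}+26\sqrt{\frac{\Theta\delta}{bT}}.$$

The first term involves neither $G$ nor $k$. Active constraints therefore increase the number of samples needed, but not the number of rounds.

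### 6.2 The minimax rate

Consider Euclidean problems in any dimension $d\ge k$ that satisfy Assumption 1. Suppose that $\mathcal X$ lies in a ball of radius $R$ and that $\sigma_{\mathcal X}^2\le\delta$. An algorithm knows $\mathcal X$, $\mathcal N$ and the parameters. It observes $n$ sampled functions in full and returns a point of $\mathcal X$.

**Theorem 5.** *Up to universal constant factors, the minimax expected error over this class is*
$$\frac{LR^2}n+\sqrt{\frac{LR^2\min\{\delta,LR^2\}}n}+\min\Big\{\frac{GR}{\sqrt n},\ \frac{GR\sqrt k}n+\sqrt{\frac{GR\sqrt k\,\delta}n}\Big\}.\tag{6}$$
*SMD attains this rate with one gradient per sample.*

In the worst case, constrained interpolation thus begins to improve the $GR/\sqrt n$ term after about $k$ samples.

When $d$ is large compared with $T$, the term $LR^2/T^2$ is necessary even with exact gradients (Nemirovski and Yudin, 1983). In that case all three terms of Theorem 4 are optimal, provided $bT\ge k$ and $\delta\le\min\{LR^2,GR/\sqrt k\}$.

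### 6.3 Comparison with related works

The table gives worst-case Euclidean errors after $n$ samples when $\sigma_{\mathcal X}^2=0$. Regret bounds are converted by averaging. Here $M$ is the Lipschitz constant of the losses on $\mathcal X$, which can be of order $G+LR$.

| Result | Error | Scope |
|---|---|---|
| D'Orazio et al. (2021) | $LR^2/n$ | bounds $B_f(x_*;x)$ only |
| Variance-based analyses | $LR^2/n+GR/\sqrt n$ | no fast rate |
| Abernethy et al. (2019) | $(LR^2+MR\sqrt{d\log n})/n$ | rank-one Hessians, $n$ rounds |
| Sakaue (2026b) | $MR\sqrt d/n$ | smoothness not needed, $n$ rounds |
| Theorems 1 and 4 | $(LR^2+GR\sqrt k)/n$ | $O(\sqrt n)$ rounds |

For smooth losses, our bound removes the dimension from the term in $L$ and replaces $d$ by $k$ in the term in $G$. It also holds in every norm. When $k$ is bounded and $d\ge n$, it is $O(1/n)$, while the earlier function value bounds in the table are no better than $1/\sqrt n$.

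## 7 Conclusions and future work

Constrained interpolation gives SMD fast rates in function value when the mirror map is adapted to the supporting hyperplanes of the feasible set. Such a map always exists, and the resulting rates are optimal in the Euclidean worst case.

Our results count samples and rounds. The entropy of Theorem 1 is defined through $k$-dimensional integrals, and we have not analyzed the cost of its mirror step. Particular sets, such as the simplex, have much smaller entropies than the general bound suggests. We do not know whether the smallest range of an entropy determines the best small-loss regret on each individual set.

## A Proof of Theorem 1

We use two classical facts.

- **Blaschke–Santaló inequality.** Every convex body in $\mathbb R^k$ has a translate $K$, with the origin in its interior, such that $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\operatorname{vol}(\mathbb B)^2$. Here $K^\circ$ is the polar body and $\mathbb B$ is the Euclidean unit ball.
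- **Moment comparison** (Borell, 1974). There is a universal $c_0$ such that $\mathbb EZ^2\le c_0(\mathbb E|Z|)^2$ whenever $Z$ is an affine function of a random vector with a log-concave density.

### A.1 Reduction

Let $P$ be the quotient map onto $\mathbb R^d/\mathcal N^\perp$, equipped with the quotient norm. Put $Y=P\mathcal X$ and
$$h_Y(v)=\min\{h(x):x\in\mathcal X,\ Px=v\}.$$
This function is lower semicontinuous, takes values in $[0,R^2]$, and satisfies (3).

If $Y$ is a point, all the relevant slacks vanish and $\varphi=0$ works. Otherwise we translate $Y$ and restrict to its affine hull. This can only reduce the dimension, so we may assume that $Y\subset\mathbb R^k$ has non-empty interior. Each $a\in\mathcal N$ with $\|a\|_*\le1$ induces a functional of dual norm at most one, whose slack on $Y$ at $Px$ equals $\ell_a(x)$. We use the same symbols for both.

Choose coordinates in which $\mathbb B$ is an ellipsoid of maximal volume inside the unit ball of the norm. Then $\|v\|\le|v|$ and $|a|\le\|a\|_*$. By maximality, every symmetric matrix $Q$ satisfies
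$$v^\top Qv\ge\|v\|^2\ \text{ for all }v\quad\Longrightarrow\quad\det Q\ge1.\tag{7}$$

Set $r_0=R/\sqrt k$. With Euclidean distances, define
$$\mathcal W_r=(2\pi r^2)^{-k/2}\int\exp\Big(-\frac{\operatorname{dist}(w,Y)^2}{2r^2}\Big)dw.$$

### A.2 A volume estimate

The next lemma is in the spirit of the volume ratio bound for spaces of cotype 2 (Bourgain and Milman, 1987).

**Lemma 4.** *If $0<r\le r_0$, then $\log\mathcal W_r\le k\log(10r_0/r)$.*

*Proof.* Consider the Moreau envelope
$$E(w)=\min_{u\in Y}\big\{h_Y(u)+\tfrac12|w-u|^2\big\},$$
whose gradient is Lipschitz. If $u,u'$ attain the minimum at $w,w'$, then
$$\|u-u'\|^2+|(w-u)-(w'-u')|^2\ge\tfrac12\|w-w'\|^2.$$
Together with (3), this shows that $E$ is $\frac12$-strongly convex in $\|\cdot\|$. Hence $\nabla E$ is injective, and (7) gives $\det\nabla^2E\ge2^{-k}$ almost everywhere.

Let $K=Y+R\mathbb B$, with the origin chosen as in the Blaschke–Santaló inequality. On $K$ we have $0\le E\le\frac32R^2$. So, for $w,v\in K/2$,
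$$\langle\nabla E(w),v\rangle\le E(w+v)-E(w)\le\tfrac32R^2.$$
This means that $\nabla E(K/2)\subset3R^2K^\circ$. By the area formula,
$$4^{-k}\operatorname{vol}(K)\le\int_{K/2}\det\nabla^2E\le(3R^2)^k\operatorname{vol}(K^\circ).$$
The Blaschke–Santaló inequality then gives $\operatorname{vol}(K)\le12^{k/2}R^k\operatorname{vol}(\mathbb B)$.

For $t\ge0$, the set $Y+t\mathbb B$ lies in a translate of $\max\{1,t/R\}K$. Thus
$$\operatorname{vol}(Y+t\mathbb B)\le12^{k/2}(R^k+t^k)\operatorname{vol}(\mathbb B).$$
The integral in $\mathcal W_r$ equals $\int_0^\infty\operatorname{vol}(Y+r\sqrt{2s}\,\mathbb B)e^{-s}ds$. We also have
$$\int_0^\infty(r\sqrt{2s})^k\operatorname{vol}(\mathbb B)e^{-s}ds=(2\pi r^2)^{k/2},\qquad\operatorname{vol}(\mathbb B)\le(2\pi e/k)^{k/2}.$$
Therefore
$$\mathcal W_r\le12^{k/2}\big(1+(\sqrt e\,r_0/r)^k\big)\le(10r_0/r)^k.\qquad\square$$

### A.3 A bounded barrier at one scale

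**Lemma 5.** *For each $r>0$ there is a lower semicontinuous convex function $F_r:Y\to[0,\log\mathcal W_r]$, smooth on $\operatorname{int}Y$, such that*
$$\nabla^2F_r(x)\succeq\frac{aa^\top}{c_0\,(2\ell_a(x)+r)^2}\qquad\text{for all }x\in\operatorname{int}Y,\ |a|\le1.$$

*Proof.* Define
$$V_y(w)=\frac{\operatorname{dist}(w,Y)^2}{2r^2}-\langle y,w\rangle,\qquad
\Phi(y)=\log\int\frac{e^{-V_y(w)}}{(2\pi r^2)^{k/2}}\,dw-\frac{r^2|y|^2}2.$$

*Range.* Substituting $w=z+r^2y$ gives
$$e^{\Phi(y)}=(2\pi r^2)^{-k/2}\int\max_{u\in Y}\exp\Big(\langle y,u\rangle-\frac{|z-u|^2}{2r^2}\Big)dz.$$
Fixing $u$ gives a lower bound, and maximizing the two terms separately gives an upper bound:
$$\max_{u\in Y}\langle y,u\rangle\le\Phi(y)\le\max_{u\in Y}\langle y,u\rangle+\log\mathcal W_r.$$
The conjugate $\Phi^*$ therefore has domain $Y$, and $F_r=\Phi^*+\log\mathcal W_r$ has the stated range.

*Smoothness.* Fix $y$. Let $W$ have the log-concave density proportional to $e^{-V_y}$, and let $U$ be its Euclidean projection onto $Y$. Then $\Phi$ is smooth, with
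$$\nabla\Phi(y)=\mathbb EW-r^2y,\qquad\nabla^2\Phi(y)=\operatorname{Cov}(W)-r^2I.$$
Also $\nabla V_y(W)=(W-U)/r^2-y$. The map $\nabla V_y$ is $r^{-2}$-Lipschitz, and it is constant on $Y$.

For $a\ne0$, put $Z=\langle a,W-\mathbb EW\rangle$ and $S=\langle a,\nabla V_y(W)\rangle$. The density has Gaussian tails, so integration by parts gives
$$\mathbb ES=0,\qquad\mathbb E[ZS]=|a|^2,\qquad\mathbb ES^2=\mathbb E[a^\top\nabla^2V_y(W)a]<|a|^2/r^2.\tag{8}$$
The last inequality is strict because $\mathbb P(W\in\operatorname{int}Y)>0$.

By Cauchy–Schwarz, $\mathbb EZ^2>r^2|a|^2$, so $\nabla^2\Phi\succ0$. Legendre duality (Rockafellar, 1970, Theorem 26.5) and the inverse function theorem show that $\nabla\Phi$ is a diffeomorphism onto $\operatorname{int}Y$. At $x=\nabla\Phi(y)$ we have $\nabla^2F_r(x)=\nabla^2\Phi(y)^{-1}$.

*Curvature.* The first identity in (8) gives $x=\mathbb EU$. Hence
$$Z=\ell_a(U)-\ell_a(x)+r^2S.$$
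The variable $\ell_a(U)$ is non-negative with mean $\ell_a(x)$. For $|a|\le1$, it follows that $\mathbb E|Z|\le2\ell_a(x)+r$. Moment comparison now gives
$$a^\top\nabla^2\Phi(y)a\le\mathbb EZ^2\le c_0(2\ell_a(x)+r)^2.$$
The lemma follows from the inequality $\langle a,v\rangle^2\le(a^\top\nabla^2\Phi(y)a)(v^\top\nabla^2F_r(x)v)$. $\square$

### A.4 Summing the scales

Let $r_j=2^{-j}r_0$, and define
$$\varphi(x)=\frac{h(x)}{r_0}+9c_0\sum_{j\ge0}r_jF_{r_j}(Px).$$
By Lemmas 4 and 5 the series converges uniformly. So $\varphi$ is convex and lower semicontinuous, and
$$0\le\varphi\le R\sqrt k\Big(1+9c_0\sum_{j\ge0}2^{-j}\log(10\cdot2^j)\Big)\le(1+54c_0)R\sqrt k.$$

**The entropy property.** Fix $a\in\mathcal N$ with $\|a\|_*\le1$ and $\ell_a\not\equiv0$. Consider a segment of $\mathcal X$, with direction $v$, whose image lies in $\operatorname{int}Y$. On this segment $\ell_a\ge r_J$ for some $J$. We claim that
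$$\frac{\ell_a^2}{2r_0}+9c_0\sum_{j\le J}r_jF_{r_j}\circ P\tag{9}$$
has second derivative at least $\langle a,v\rangle^2/\ell_a$, which is that of $\ell_a\log\ell_a$.

Where $\ell_a\ge r_0$, the first term of (9) suffices. Elsewhere choose $j\le J$ with $\ell_a\le r_j<2\ell_a$. Then
$$\frac{9r_j}{(2\ell_a+r_j)^2}\ge\frac1{\ell_a},$$
and Lemma 5 proves the claim.

By (3), $h-\ell_a^2/2$ is convex, so $\varphi$ minus (9) is convex. Therefore $\varphi-\ell_a\log\ell_a$ is convex on the segment. For an arbitrary segment, shrink it toward a point whose image is interior and pass to the limit. This is valid because a finite lower semicontinuous convex function is continuous along segments.

**Assumption 2.** The tails of the series are convex and uniformly small. Their Lipschitz constants therefore tend to zero on compact subsets of $\operatorname{int}Y$, so the sum is differentiable there.

If $Px$ is on the boundary of $Y$, there are a unit vector $a\in\mathcal N$ and a point $u\in\mathcal X$ with $\ell_a(x)=0<\ell_a(u)$. Definition 1 gives
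$$\varphi(x+s(u-x))-\varphi(x)\le s\big(H+\ell_a(u)\log s\big).$$
The slope at $s=0$ is $-\infty$, so $x$ cannot be one of the minimizers in Assumption 2. Thus $\varphi$ is differentiable at such a minimizer whenever $h$ is.

**The cube.** Put $\rho=R/\sqrt k$ and apply Definition 1 with $a=e_i$. Whenever $x_i=0$,
$$\tfrac12\big(\varphi(x+\rho e_i)+\varphi(x-\rho e_i)\big)\ge\varphi(x)+\rho\log2.$$
Apply this to each coordinate in turn. The average of $\varphi$ over the vertices is then at least $\varphi(0)+k\rho\log2$. This completes the proof of Theorem 1. $\square$

## B Self-bounding lemmas

### B.1 Proof of Lemma 2

Under Assumption 1, optimality of $x_\xi$ gives $\ell_{\nu_\xi}(x)=\langle\nu_\xi,x-x_\xi\rangle$. Hence
$$f_\xi(x)-f_\xi^*(\mathcal X)=\ell_{\nu_\xi}(x)+B_{f_\xi}(x;x_\xi).$$
It remains to apply the following inequality for convex $L$-smooth functions (Nesterov, 2018, Theorem 2.1.5):
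$$\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_*^2\le2LB_{f_\xi}(x;y).\tag{10}$$

Under Assumption 1′, let $g=\nabla f_\xi(x)$. Smoothness and the minimax theorem give
$$\begin{aligned}
f_\xi(x)-f_\xi^*(\mathcal X)&\ge\max_{u\in\mathcal X}\Big\{\langle g,x-u\rangle-\frac L2\|x-u\|^2\Big\}\\
&=\max_{u\in\mathcal X}\min_\nu\Big\{\langle\nu,x-u\rangle+\frac{\|g-\nu\|_*^2}{2L}\Big\}\\
&=\min_\nu\Big\{\ell_\nu(x)+\frac{\|g-\nu\|_*^2}{2L}\Big\}.
\end{aligned}$$
Comparing the minimizer with $\nu=0$ shows that $\|g-\nu\|_*\le\|g\|_*$. Thus $\|\nu\|_*\le G$. $\square$

### B.2 Proof of Lemma 3

Strong convexity of $h$ gives
$$\eta\langle g-\nu,x-u\rangle-LB_h(u;x)\le\frac{\eta^2\|g-\nu\|_*^2}{2L}.$$
So it suffices to show that $\eta\langle\nu,x-u\rangle-GB_\varphi(u;x)\le\eta^2\ell_\nu(x)$.

Put $a=\nu/G$, $p=\ell_a(x)$ and $q=\ell_a(u)$. If $p=0$, the left side is non-positive. Otherwise Definition 1 gives $B_\varphi(u;x)\ge q\log(q/p)-q+p$. The left side is then at most
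$$G\max_{q\ge0}\big\{\eta(p-q)-q\log(q/p)+q-p\big\}=Gp(e^{-\eta}-1+\eta)\le\tfrac12\eta^2\ell_\nu(x).\qquad\square$$

## C Proofs for Section 5

### C.1 Proof of Theorem 2

Let $g_t=\nabla f_{\xi_t}(x_t)$ and $D_t=B_\psi(x_*;x_t)$. By Lemmas 1–3,
$$\eta\langle g_t,x_t-x_*\rangle\le D_t-D_{t+1}+\eta^2\big(f_{\xi_t}(x_t)-f_{\xi_t}^*(\mathcal X)\big).$$
Take expectations and use convexity of $f$:
$$\eta(1-\eta)\,\mathbb E[f(x_t)-f(x_*)]\le\mathbb E[D_t-D_{t+1}]+\eta^2\sigma_{\mathcal X}^2.$$
Optimality of $x_1$ gives $D_1\le\psi(x_*)-\psi(x_1)\le\Theta$. Summing over $t$ and applying Jensen's inequality proves the first bound. The second follows by substitution. $\square$

### C.2 Proof of Theorem 3

The construction uses the familiar zigzag of alternating projections in a thin wedge. Let
$$s=\frac1{4\kappa\sqrt T},\qquad c=\sqrt{1-s^2},\qquad a_\pm=(s,\pm c),$$
$$\mathcal X=\{x:\langle a_+,x\rangle\ge0,\ \langle a_-,x\rangle\ge0,\ \langle e_1,x\rangle\le\sqrt\kappa\}.$$
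Take the two losses $\langle a_\pm,x\rangle$ with equal probability, and start at $x_1=e_1$. Both losses are minimized at $x_*=0$. On $\mathcal X$ we have $f(x)=s\langle e_1,x\rangle\ge sc|x|$.

Write $D_t=B_\psi(0;x_t)$, so that $\frac12|x_t|^2\le D_t\le\frac\kappa2|x_t|^2$. Assume inductively that $D_t\le D_1$. Let $a$ be the sampled vector and $a'$ the other one. Let $x'$ be the mirror step computed over the half-plane $\{\langle a,x\rangle\ge0\}$.

The optimality conditions give $\nabla\psi(x')=\nabla\psi(x_t)-\theta a$, where either $\theta=\eta_t$ or $\langle a,x'\rangle=0$. Cocoercivity gives $\theta\langle a,x_t-x'\rangle\ge\theta^2/\kappa$, so $\theta\ge0$ in both cases. Using also strong convexity,
$$\theta/\kappa\le\langle a,x_t-x'\rangle\le\langle a,x_t\rangle\le2s|x_t|,\qquad|x'-x_t|\le\theta.$$
Since $a+a'=2se_1$, we obtain
$$\langle a',x'\rangle\ge\langle a',x_t\rangle+\theta/\kappa-2s\theta\ge0.$$

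The three-point identity gives
$$D_t-B_\psi(0;x')=\theta\langle a,x'\rangle+B_\psi(x';x_t)=\theta\langle a,x_t\rangle-B_\psi(x_t;x').$$
The middle expression is non-negative, so $|x'|^2\le2D_1\le\kappa$. Hence $x'\in\mathcal X$ and $x_{t+1}=x'$, which closes the induction.

The right-hand expression is at most $4\kappa s^2|x_t|^2\le D_t/(2T)$. Thus $D_t\ge D_1/2\ge1/4$ for $t\le T$, and
$$f(x_t)\ge\frac{sc}{\sqrt{2\kappa}}\ge\frac1{6\kappa^{3/2}\sqrt T}.\qquad\square$$

## D Proofs for Section 6

### D.1 Proof of Theorem 4

Define two non-negative functions on $\mathcal X$:
$$\bar\ell(x)=\mathbb E\,\ell_{\nu_\xi}(x),\qquad q(x)=\frac{\mathbb E\|\nabla f_\xi(x)-\nu_\xi\|_*^2}{2L}.$$
The function $\bar\ell$ is affine. Lemma 2 and (10) give
$$\bar\ell(x)+q(x)\le f(x)-f(x_*)+\sigma_{\mathcal X}^2,\qquad q(y)\le2q(x)+2B_f(x;y).\tag{11}$$

**One step.** Let $\Delta_t=A_t(f(x_t)-f(x_*))$ and $D_t=B_{\tilde\psi}(x_*;z_t)$. Expand $f(x_t)$ around $y_t$, and use convexity at $x_{t-1}$ and $x_*$:
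$$\Delta_t-\Delta_{t-1}\le\alpha_t\langle\nabla f(y_t),z_{t+1}-x_*\rangle+A_tB_f(x_t;y_t).$$
We have $x_t-y_t=\frac{\alpha_t}{A_t}(z_{t+1}-z_t)$ and $\alpha_t^2\le2\gamma A_t$. Therefore
$$2A_tB_f(x_t;y_t)\le2\gamma L\|z_{t+1}-z_t\|^2\le B_{\tilde\psi}(z_{t+1};z_t).$$
Lemma 1 now gives
$$\Delta_t-\Delta_{t-1}\le D_t-D_{t+1}-A_tB_f(x_t;y_t)+\alpha_t\langle\nabla f(y_t)-g_t,z_{t+1}-x_*\rangle.\tag{12}$$

**The noise term.** We use a replace-one argument, as in Bousquet and Elisseeff (2002). Condition on the past. Put $\beta=\alpha_t/b$ and $z=z_{t+1}$, and let $g$ and $\nu$ be the gradient and multiplier of the first sample in the batch. Replacing that sample by an independent copy produces $g'$, $\nu'$ and $z'$.

Let $S=\beta\langle g-g',z'-z\rangle$. By exchangeability, the last term of (12) has expectation
$$\alpha_t\mathbb E\langle g'-g,z\rangle=\tfrac b2\,\mathbb ES.$$
Adding the optimality conditions for $z$ and $z'$ gives $S\ge B_\psi(z;z')+B_\psi(z';z)$.

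Apply Lemma 3 with stepsize $2\beta$, once to $g$ at $z'$ and once to $g'$ at $z$. The sum of the two inequalities gives
$$2S\le S+4\beta^2\Big(\ell_\nu(z')+\ell_{\nu'}(z)+\frac{\|g-\nu\|_*^2+\|g'-\nu'\|_*^2}{2L}\Big).$$
Now $\nu$ is independent of $z'$, and $\nu'$ is independent of $z$. Hence
$$\frac b2\,\mathbb ES\le\frac{4\alpha_t^2}b\,\mathbb E[\bar\ell(z_{t+1})+q(y_t)].$$

We have $\alpha_t/b\le\eta$ and $8\alpha_t^2/b\le16\eta A_t/T\le A_t$. By (11), the last bound is at most the expectation of
$$4\eta\alpha_t\bar\ell(z_{t+1})+\frac{16\eta}TA_tq(x_t)+A_tB_f(x_t;y_t).$$
The final term cancels in (12).

**Summation.** Since $\bar\ell$ is affine, $\sum_{s\le t}\alpha_s\bar\ell(z_{s+1})=A_t\bar\ell(x_t)$. Summing (12) therefore yields
$$\mathbb E\Delta_t\le D_1+4\eta A_t\mathbb E\bar\ell(x_t)+\frac{16\eta}T\sum_{s\le t}A_s\mathbb Eq(x_s).$$
Let $\Delta^*=\max_{t\le T}\mathbb E\Delta_t$, which is finite by compactness. By (11),
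$$\Delta^*\le D_1+20\eta(\Delta^*+A_T\sigma_{\mathcal X}^2).$$
Since $\eta\le1/40$, this gives $\Delta^*\le2D_1+40\eta A_T\sigma_{\mathcal X}^2$.

Finally, divide by $A_T\ge\gamma T^2/2$ and use $D_1\le\Theta+4\gamma LR^2$. This proves the first bound, and the second follows by substitution. $\square$

### D.2 Proof of Theorem 5

**Upper bound.** Let $h$ be half the squared distance to the center of the ball. Assumption 1 implies
$$\sigma_{\mathcal X}^2\le\delta':=\min\{\delta,\ 2GR+2LR^2\}.$$
Theorems 1 and 2 give error of order
$$\frac{LR^2}n+\sqrt{\frac{LR^2\delta'}n}+\frac{GR\sqrt k}n+\sqrt{\frac{GR\sqrt k\,\delta}n}.\tag{13}$$

Alternatively, use the mirror map $(L+\lambda)h$. Lemma 3 then holds with $G^2/(2\lambda)$ in place of $\ell_\nu(x)$. The proof of Theorem 2 gives the bound
$$\frac{2(L+\lambda)R^2}{\eta n}+2\eta\delta'+\frac{\eta G^2}\lambda.$$
Taking $\lambda=\eta G\sqrt n/R$ and optimizing $\eta$ replaces the last two terms of (13) by $GR/\sqrt n$.

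It remains to bound the second term of (13). If $G\le LR$, then $\delta'\le4\min\{\delta,LR^2\}$. If $G>LR$, then $LR^2\delta'\le\min\{4G^2R^2,GR\delta\}$. In both cases that term is at most twice (6).

**Lower bound.** We use Assouad's method. Given $m\le n$ and $\tau>0$, set
$$p=\min\Big\{1,\max\Big\{\frac m{2n},\frac\delta\tau\Big\}\Big\},\qquad\varepsilon=\sqrt{\frac m{2np}}\le1.$$
Either $\varepsilon=1$ or $p\le\delta/\tau$, so $\tau p(1-\varepsilon)\le\delta$.

Draw a hidden vector $v$ uniformly from $\{\pm1\}^m$. With probability $1-p$, a sample is the zero function. Otherwise it is indexed by a uniform $i\in\{1,\dots,m\}$ and a sign $s$ with mean $\varepsilon v_i$.

If two hidden vectors differ in one coordinate, the Hellinger affinity of their one-sample laws is
$$1-\frac pm\big(1-\sqrt{1-\varepsilon^2}\big)\ge1-\frac1{2n}.$$
For $n$ samples the affinity is thus at least $1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. So every estimate of $v_i$ is wrong with probability at least $1/16$.

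We use two families of losses. In both, $\mathcal N$ is spanned by the first $k$ coordinates, and unused coordinates are fixed at zero.

*Linear losses.* Take $m=\min\{k,n\}$, $\tau=GR/\sqrt m$ and $\mathcal X=[-R/\sqrt m,R/\sqrt m]^m$. The sampled loss is $-Gsx_i$. Then $\sigma_{\mathcal X}^2=\tau p(1-\varepsilon)\le\delta$. Each coordinate with $v_ix_i\le0$ contributes at least $\tau p\varepsilon/m$ to the error.

*Huber losses.* Take $m=1$, $\tau=LR^2$ and $\mathcal X=[-R,R]$. The sampled loss is $\chi(x-sR)$, where
$$\chi(z)=\begin{cases}Lz^2/2,&|z|\le R/2,\\ LR|z|/2-LR^2/8,&|z|>R/2.\end{cases}$$
All multipliers vanish, and $\sigma_{\mathcal X}^2\le f(vR)\le\tau p(1-\varepsilon)\le\delta$. On $[-R/2,R/2]$, the function $f$ is affine with slope $-vp\varepsilon LR/2$. By convexity, any $x$ with $vx\le0$ has error at least $\tau p\varepsilon/4$.

In each family, the expected error is therefore at least
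$$\frac{\tau p\varepsilon}{64}=\frac1{64}\min\Big\{\tau\sqrt{\frac m{2n}},\ \max\Big\{\frac{\tau m}{2n},\sqrt{\frac{\tau m\delta}{2n}}\Big\}\Big\}.$$
For linear losses this is at least a constant times the last term of (6). For Huber losses it is at least a constant times the sum of the first two terms. Taking the harder family proves the theorem. $\square$
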